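\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\eps}{\varepsilon}

\title{Fluctuations of proportions of claims near upper order statistics:\\ a logarithmic threshold and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the proportion of the first $n$ claims of a strictly stationary sequence that lie within a fixed distance $a$ below the $(m_n+1)$st largest one. Dembi\'nska and Buraczy\'nska proved, under mild assumptions, that it converges almost surely whenever $m_n/n\to0$. We determine when this can be strengthened to a bound on the number of fluctuations valid for all stationary sequences. If $m_n$ is the integer part of a concave function, such a bound exists if and only if $m_{2n}-m_n$ is bounded. Under a regular variation assumption we also find the exact order of the largest possible mean number of fluctuations among the first $n$ proportions. For $m_n=\lfloor n^\theta\rfloor$, $0<\theta<1$, it is $n^{\theta/2}$, while for independent claims the mean stays bounded. The lower bounds are attained by ergodic sequences with any prescribed continuous marginal distribution whose support has diameter greater than $a$.
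\end{abstract}

\section{Introduction}

The claims lying close to the largest ones in a portfolio show whether an extreme loss is isolated or is one of many. Their number was studied for independent observations by Pakes and Steutel (1997), and in insurance models by Li and Pakes (2001) and Hashorva (2003). Approximations with explicit errors, again for independent data, were obtained by Daly (2025).

Let $X_1,X_2,\ldots$ be a strictly stationary sequence of claim sizes, and let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of the first $n$ of them. For $a>0$ and integers $0\le m_n<n$, put $k_n=n-m_n$ and
\[
K(k_n,n,a)=\sum_{i=1}^n I(X_{k_n:n}-a<X_i<X_{k_n:n}),\qquad \Pi_n=\frac{K(k_n,n,a)}{n}.
\]
Dembi\'nska and Buraczy\'nska (2019, Theorem 3.3) proved, under two assumptions excluding atoms, that $\Pi_n$ converges almost surely if $m_n/n\to0$. The limit is the same for all such $(m_n)$, so their theorem does not distinguish extreme from intermediate order statistics.

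We ask how far this theorem can be made quantitative. The ergodic theorem has no universal rate, and the usual substitute is a bound on fluctuations. For a real function $(x_t)$, let $\Fl_\eps(x_t)$ be the supremum of those $r$ for which there are $s_1<t_1\le s_2<t_2\le\dots\le s_r<t_r$ with $|x_{t_i}-x_{s_i}|\ge\eps$ for all $i$. We call such pairs $\eps$-fluctuations. Bounds that do not depend on the process were proved for ergodic averages by Bishop (1966), Ivanov (1996) and Kalikow and Weiss (1999), and for subadditive processes by Krawczak (1985) and Hochman (2009). See Neri and Powell (2024) for their role in quantitative convergence theory. We know of no such results for intermediate order statistics.

Fix $\eps\in(0,1)$ and write
\[
J_n=\Fl_\eps(\Pi_t:t\le n),\quad J_\infty=\Fl_\eps(\Pi_t:t\ge1),\quad J^{\rm d}=\Fl_\eps(\Pi_{2^j}:j\ge0).
\]
For $m_n=\lfloor\phi(n)\rfloor$ with $\phi$ concave and sublinear, we prove the following.
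\begin{itemize}
\item If $m_{2n}-m_n$ is bounded, then $J_\infty$ has a geometric tail, uniformly over all stationary sequences. Otherwise its tail can decay arbitrarily slowly. For $\phi(x)=(\log x)^\alpha$ the threshold is $\alpha=1$.
\item The same alternative holds for $J^{\rm d}$, with a different threshold. A universal bound exists for $\phi(x)=x^\theta$, $\theta<1$, but not for $\phi(x)=x/\log x$.
\item If $-\phi''$ is regularly varying and $w=\phi'/\sqrt{-\phi''}$ is unbounded, then the supremum of $\E J_n$ over stationary sequences is of exact order $\max_{x_0\le x\le n}w(x)$, where $x_0$ is a constant. For $\phi(x)=x^\theta$, $0<\theta<1$, this is $\sqrt{m_n}$.
\end{itemize}
The lower bounds hold already for ergodic sequences with, for instance, exponential or Pareto claims.

For constant $m_n$, the geometric tail follows quickly from Hochman's theorem, because $K(k_n,n,a)$ is then a difference of two subadditive processes. Subadditivity is lost when $m_n$ grows. The problem then becomes one of counting how often the number of large claims crosses the curve $\phi$. For the lower bound we make this number run along a tangent to $\phi$ for most choices of the time origin. For the matching upper bound we adapt the Fourier energy argument that Falconer (1985) introduced for distance sets.

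Section 2 collects assumptions and known tools. The main results, Theorems \ref{thA} and \ref{thB}, are proved in Section 3. Section 4 carries them over to a random number of claims. Section 5 treats particular ranks and independent claims.

Intervals of indices, such as $(s,s+t]$, consist of integers, and $|V|$ is the cardinality of $V$. Stationary sequences are extended to the index set $\Z$. Unless stated otherwise, the positive constants $C$, $c$ and $\rho<1$ depend only on $\phi$ and $\eps$, and may change from line to line. We write $\asymp$ for equality up to constant factors.

\section{Preliminaries}

The first condition is in force throughout the paper.

\begin{cond}\label{c1}
$m_n=\lfloor\phi(n)\rfloor$, where $\phi:[0,\infty)\to[0,\infty)$ is concave, $\phi(1)<1$ and $\phi(x)/x\to0$ as $x\to\infty$.
\end{cond}

Let $\phi'$ denote the right derivative. The ratio $\phi(x)/x$ is nonincreasing, and $0\le\phi'(x)\le\phi(x)/x<1$ for $x\ge1$. Hence $m_n<n$ and $m_{n+1}-m_n\in\{0,1\}$. The two thresholds are expressed by the properties
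\begin{gather}
\sup_n\,(m_{2n}-m_n)<\infty,\tag{L}\\
m_n+1\le C_0(n/l)^\tau(m_l+1)\ \text{ for some }C_0,\ \tau<1\text{ and all }1\le l\le n.\tag{P}
\end{gather}
Property (L) gives $m_n\le m_l+C(1+\log(n/l))$, and so implies (P).

\begin{cond}\label{c2}
On some interval $[x_0,\infty)$, $x_0\ge1$, the function $-\phi''$ is positive, continuous and regularly varying with index $\theta-2$, where $0\le\theta\le1$. The function $w=\phi'/\sqrt{-\phi''}$ is unbounded.
\end{cond}

Under this condition we put $W(x)=\max_{[x_0,x]}w$. By Karamata's theorem (Bingham et al.\ 1987, Section 1.5), $w$ is regularly varying with index $\theta/2$, and
\begin{equation}\label{kar}
-x\phi''(x)/\phi'(x)\to1-\theta,\qquad x\phi'(x)/\phi(x)\to\theta .
\end{equation}
In particular $W(2x)\le CW(x)$. If $\theta<\tau<1$, then $\phi(x)/x^\tau$ is eventually decreasing, so (P) holds when $\theta<1$.

The third condition concerns the marginal distribution in the lower bounds.

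\begin{cond}\label{c3}
$F$ is a continuous distribution function, and $b$ is a number with $F(b)>0$ and $F(b+a)<1$.
\end{cond}

Such a $b$ exists exactly when the support of $F$ has diameter greater than $a$. If the support is unbounded above, $F(b)$ can be taken arbitrarily close to $1$. We denote by $\mathcal E(F)$ the class of strictly stationary ergodic sequences with marginal $F$. For all of them $\Pi_n$ converges almost surely (Dembi\'nska and Buraczy\'nska 2019, Theorem 5.1), so $J_\infty$ is almost surely finite.

We use the following case of Theorem 1.2 of Hochman (2009).

\begin{tw}\label{hoch}
Let $(Z_V)$ be random variables indexed by finite intervals, with a shift-invariant joint law. Suppose that $0\le Z_V\le|V|$ and that $Z_{V\cup V'}\le Z_V+Z_{V'}$ for adjacent $V,V'$. For $\alpha<\beta$, the probability that $(Z_{(0,n]}/n)$ has $r$ upcrossings of $[\alpha,\beta]$ is at most $C\rho^r$, where $C$ and $\rho<1$ depend only on $\alpha$ and $\beta$.
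\end{tw}

If $q\ge3/\delta$, every $\delta$-fluctuation of a $[0,1]$-valued sequence crosses one of the $q$ intervals $[l/q,(l+1)/q]$. Numbers of upcrossings and downcrossings differ by at most one. Therefore $\Fl_\delta(Z_{(0,n]}/n)$ also has a geometric tail, with constants depending only on $\delta$.

We also need van der Corput's lemma (Stein 1993, Chapter VIII). For a real $C^2$ function $\psi$ on an interval, $|\int e^{i\psi}|\le C/\lambda$ if $\psi'$ is monotone and $|\psi'|\ge\lambda$, and $|\int e^{i\psi}|\le C/\sqrt\lambda$ if $|\psi''|\ge\lambda$. Here $C$ is absolute.

\section{Fluctuations for deterministic sample size}

We first construct the sequences that give the lower bounds, then prove estimates valid for all stationary sequences, and finally combine the two.

\subsection{Sequences with many fluctuations}

The first lemma turns a pattern of large claims into a sequence with marginal $F$.

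\begin{lem}\label{embed}
Assume Condition \ref{c3}. Let $(\chi_i)$ be a stationary $0$--$1$ sequence with mean $\pi\le1-F(b+a)$ and partial sums $S_t$. There are a stationary sequence $(Y_i)$ with marginal $F$ and an event $A$, independent of $(\chi_i)$ and of probability $F(b)$, such that almost surely on $A$ the counts formed from $(Y_i)$ satisfy
\[
K(k_t,t,a)=t-m_t-1\ \text{ if }S_t\le m_t,\qquad K(k_t,t,a)\le S_t-m_t-1\ \text{ if }S_t>m_t .
\]
\end{lem}

\begin{proof}
We identify $F$ with its measure. Partition $(-\infty,b]$ into half-open cells of length $a$. Independently of $(\chi_i)$, select at most one cell, each with probability equal to its $F$-measure. Let $A$ be the event that a cell is selected. Given the cell and $(\chi_i)$, draw the $Y_i$ independently, from $F$ conditioned on the cell if $\chi_i=0$ and from $F$ conditioned on $(b+a,\infty)$ if $\chi_i=1$. Then
\[
\PP(Y_1\in\cdot\,,A)=(1-\pi)F|_{(-\infty,b]}+\frac{\pi F(b)}{1-F(b+a)}F|_{(b+a,\infty)}\le F .
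\]
Off $A$, draw the $Y_i$ independently from the normalized difference of the two sides. The resulting sequence is stationary with marginal $F$.

On $A$ there are almost surely no ties. If $S_t\le m_t$, then $Y_{k_t:t}$ and all smaller claims lie in the cell, so all the smaller claims are counted. If $S_t>m_t$, then $Y_{k_t:t}>b+a$, so no claim from the cell is counted.
\end{proof}

The second lemma makes our examples ergodic and allows us to merge them.

\begin{lem}\label{merge}
Let $Y^{(i)}$ be finitely or countably many stationary sequences with marginal $F$. Let $\pi_i>0$ sum to one, let $n_i$ be positive integers, and let $0<\delta<1$. There is $X\in\mathcal E(F)$ such that, for all $i$ and all Borel sets $B$,
\[
\PP\big((X_1,\dots,X_{n_i})\in B\big)\ge(1-\delta)\pi_i\,\PP\big((Y^{(i)}_1,\dots,Y^{(i)}_{n_i})\in B\big).
\]
\end{lem}

\begin{proof}
Choose the type $i$ with probability $\pi_i$ and start reading a copy of $Y^{(i)}$. After each term, restart with probability $\delta/n_i$. At a restart, choose a new type $i'$ with probability proportional to $\pi_{i'}/n_{i'}$ and read a fresh copy of $Y^{(i')}$. In one step, type $i$ loses and gains the same mass $\pi_i\delta/n_i$. Since each $Y^{(i)}$ is stationary, the joint law of the type and the unread sequence is preserved. So the output $X$ is stationary with marginal $F$.

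The blocks between restarts are finite and independent, and a shift-invariant event is unaffected by deleting finitely many initial blocks. Kolmogorov's zero-one law gives ergodicity. Finally, with probability at least $(1-\delta)\pi_i$ the first type is $i$ and no restart occurs during the first $n_i$ terms.
\end{proof}

The next lemma is the main construction. Evenly spaced large claims give $S_t$ the slope of $\phi$ at $n$, and one burst in every period of length $n$ gives it the correct height.

\begin{lem}\label{tangent}
Assume Condition \ref{c3}, and let $n$ be large enough in terms of $\phi$, $\eps$ and $F(b+a)$. Suppose that $h$ is a positive integer and
\[
\phi(n)+\phi'(n)(t-n)-\phi(t)\le\zeta\qquad\text{for }n\le t\le n+h .
\]
Then some stationary sequence with marginal $F$ satisfies
\[
\PP(J_{n+h}\ge m_{n+h}-m_n)\ge F(b)\Big(1-\zeta-\frac{h+4(m_n+1)}{n}\Big).
\]
\end{lem}

\begin{proof}
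Put $p=\phi'(n)$ and $\ell=2(m_n+1)$. For large $n$ we have $p\le1/2$ and $\ell\le n$. Let $(\lambda_i)$ have period $n$, with
\[
\lambda_i=p+\frac{\phi(n)-pn}{\ell}\quad(1\le i\le\ell),\qquad\lambda_i=p\quad(\ell<i\le n).
\]
Then $0\le\lambda_i\le1$, and the sum over a period is $\phi(n)$. Let $U$ and $\Theta$ be independent and uniform on $\Z/n\Z$ and $[0,1)$, respectively. Define
\[
S_t=\lfloor\Theta+\lambda_{U+1}+\dots+\lambda_{U+t}\rfloor,\qquad\chi_t=S_t-S_{t-1}\in\{0,1\}.
\]
The map $(U,\Theta)\mapsto(U+1,\Theta+\lambda_{U+1}\bmod1)$ preserves the law of $(U,\Theta)$ and shifts $(\chi_t)$. Thus $(\chi_t)$ is stationary. Its mean is $\phi(n)/n$, so Lemma \ref{embed} applies for large $n$.

With probability at least $1-\zeta-2p-(h+\ell)/n$ we have
\[
\lambda_{U+1}=\dots=\lambda_{U+h}=p\qquad\text{and}\qquad p\le\Theta\le1-p-\zeta .
\]
In that case $S_t=\lfloor\Theta+\phi(n)+p(t-n)\rfloor$ for $n\le t\le n+h$. Take $t\in(n,n+h]$ with $m_t=m_{t-1}+1$. Then $\phi(t-1)<m_t\le\phi(t)\le\phi(t-1)+p$, and hence
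\begin{align*}
\Theta+\phi(n)+p(t-1-n)&\ge p+\phi(t-1)\ge m_t,\\
\Theta+\phi(n)+p(t-n)&\le1-p+\phi(t)<m_t+1 .
\end{align*}
So $S_{t-1}=S_t=m_t$. On the event $A$ of Lemma \ref{embed}, it follows that $\Pi_{t-1}=0$ and $\Pi_t=1-(m_t+1)/t\ge\eps$. There are $m_{n+h}-m_n$ such $t$. Since $p\le(m_n+1)/n$, the lemma follows.
\end{proof}

\subsection{Estimates for all stationary sequences}

Put $\eta=\eps/2$. Let $D(u)$ stand either for $[u+a,\infty)$ or for $(u,\infty)$. For a finite interval $V$ define
\[
H_V(u)=I\big(\#\{j\in V:X_j\in D(u)\}\le m_{|V|}\big),\qquad G_V=\frac1{|V|}\sum_{i\in V}H_V(X_i),
\]
and write $G_n=G_{(0,n]}$. The function $H_V$ is nondecreasing. For the first choice of $D$, $G_n$ is the proportion of claims with $X_i>X_{k_n:n}-a$. For the second, it is the proportion with $X_i\ge X_{k_n:n}$. Thus $\Pi_n$ is the difference of the two, even when there are ties, and it suffices to bound the $\eta$-fluctuations of $(G_n)$ for either choice.

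We compare $G_n$ with a subadditive process. With $\min\emptyset=\infty$, let
\[
T_i=\min\{|V|:i\in V,\ H_V(X_i)=0\},\qquad B_n=\frac1n\,\#\{i\in(0,n]:T_i>n\}.
\]
The array $Z_V=\#\{i\in V:T_i>|V|\}$ satisfies the assumptions of Theorem \ref{hoch}, so
\begin{equation}\label{Btail}
\PP\big(\Fl_{\eta/2}(B_n)\ge r\big)\le C\rho^r .
\end{equation}
For a constant $L\ge1$ and $j\ge0$, put
\[
e_j(i)=I(2^j/L<T_i\le2^{j+1}),\qquad R_j=2^{-j}\sum_{i=1}^{2^{j+1}}e_j(i).
\]
Note that $\sum_je_j(i)\le L':=\log_2L+2$.

\begin{lem}\label{sandwich}
If (P) holds, then $L$ can be chosen, depending only on $\phi$ and $\eps$, so that
\[
0\le G_n-B_n\le\eta/4+R_j\qquad\text{for }2^j\le n<2^{j+1}.
\]
Moreover, $\E\exp\big(\sum_jR_j/(10L')\big)\le2$.
\end{lem}

\begin{proof}
The number $n(G_n-B_n)$ counts the $i\in(0,n]$ with $H_{(0,n]}(X_i)=1$ and $T_i\le n$. At most $nR_j$ of them have $T_i>n/L$. For each of the others, choose an interval $V_i\ni i$ with $|V_i|\le n/L$ and $H_{V_i}(X_i)=0$. Discard the at most $2n/L$ indices for which $V_i\not\subset(0,n]$.

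For the remaining $i$, the sets $\{l\in(0,n]:X_l\in D(X_i)\}$ are nested and have at most $m_n$ elements each. So their union $E$ has at most $m_n$ elements. By (P),
\[
|V_i\cap E|\ge m_{|V_i|}+1\ge C_0^{-1}L^{1-\tau}(m_n+1)|V_i|/n .
\]
A minimal subfamily of the $V_i$ with the same union covers no point more than twice. Summing over it gives $|\bigcup V_i|\le2C_0L^{\tau-1}n$. Choosing $L$ with $2/L+2C_0L^{\tau-1}\le\eta/4$ proves the first assertion.

For the second, expand $(\sum_jR_j)^r$ and order the scales as $j_1\le\dots\le j_r$. Write the corresponding indices as $i_l=d_1+\dots+d_l$, so that $|d_l|\le2^{j_l+1}$. This gives $\E(\sum_jR_j)^r\le r!\,\Sigma_r$, where
\[
\Sigma_r=\sum_{j_1,\dots,j_r\ge0}\ \sum_{\substack{|d_l|\le2^{j_l+1}\\1\le l\le r}}\E\prod_{l=1}^r2^{-j_l}e_{j_l}(d_1+\dots+d_l),\qquad\Sigma_0=1 .
\]
By stationarity, the expectation does not depend on $d_1$, which takes at most $5\cdot2^{j_1}$ values. Setting $d_1=0$ and summing over $j_1$ gives $\Sigma_r\le5L'\Sigma_{r-1}$. Summing the exponential series completes the proof.
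\end{proof}

Let $\Delta_j(s)=\Fl_\eta(G_{(s,s+t]}:2^j\le t<2^{j+1})$. Call the block $[2^j,2^{j+1})$ exceptional if $R_j>\eta/4$. Under (P), an $\eta$-fluctuation of $(G_n)$ with neither end in an exceptional block is an $\eta/2$-fluctuation of $(B_n)$. In a system of successive fluctuations, at most two have exactly one end in a given block. Hence
\begin{equation}\label{split}
\Fl_\eta(G_t:t\le n)\le\Fl_{\eta/2}(B_t)+\frac4\eta\sum_{j:\,2^j\le n}(\Delta_j(0)+2)R_j .
\end{equation}

It remains to estimate $\Delta_j$. The following deterministic lemma shows that, on average over the origin, no set of large claims produces more crossings than the construction in Lemma \ref{tangent}, up to a constant factor.

\begin{lem}\label{cross}
Assume Condition \ref{c2}. Let $E\subset\Z$ and $n\ge x_0$. Let $\kappa(s)$ be the number of $t\in(n,2n]$ such that
\begin{equation}\label{ct}
|E\cap(s,s+t-1]|>m_{t-1}\qquad\text{and}\qquad|E\cap(s,s+t]|\le m_t .
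\end{equation}
Then the sum of $\kappa(s)$ over any $n$ consecutive integers $s$ is at most $Cn(1+w(n))$.
\end{lem}

\begin{proof}
We may assume that $1\le s\le n$. Put $\Lambda(y)=|E\cap(0,y]|$, $p=\phi'(n)$ and $M=pn$. Property \eqref{ct} forces
\[
\Lambda(s+t)-\Lambda(s)=m_t=m_{t-1}+1 .
\]
If $M<1$, then $\kappa(s)\le m_{2n}-m_n\le1$. So assume $M\ge1$.

\emph{Step 1: two measures on the plane.} Let $Y\subset[1,3n]$ consist of all $s+t$ such that $t$ satisfies \eqref{ct} for $s$ and is not the last time in $(n,2n]$ to do so. For such a point $y=s+t$, take a later such time $t'$ and put $y'=s+t'$. Then
\[
1\le\Lambda(y')-\Lambda(y)=m_{t'}-m_t<\phi(t')-\phi(t-1)\le2p(y'-y).
\]
So $\Lambda$ takes at most $4p(y'-y)$ values on $[y,y']$. Choosing repeatedly the smallest uncovered point of $Y$, we cover $Y$ by disjoint intervals $[y,y']\subset[1,3n]$. Thus $\Lambda$ takes at most $12M$ values on $Y$. The set
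\[
Q=\{(\lfloor py\rfloor,\Lambda(y)):y\in Y\}
\]
is a chain in the coordinatewise order of $\Z^2$, and its first coordinate takes at most $4M$ values. Hence $|Q|\le16M$.

Let $\nu$ be the counting measure on $Q$. Let $\mu$ give mass $p$ to each point $z_s=(ps,\Lambda(s))$, $1\le s\le n$. Both measures have total mass at most $16M$, and both give mass at most $5r$ to every disc of radius $r\ge1$. For $\nu$ this holds because the points of a chain have distinct coordinate sums.

\emph{Step 2: the curve.} Let $f(x)=\phi(x/p)$, and let $\sigma$ be the image of Lebesgue measure on $[M,2M]$ under $x\mapsto(x,f(x))$. On this interval $0\le f'\le1$ and, by regular variation, $-f''\ge c/w(n)^2$. In particular $M\le Cw(n)^2$. We claim that
\begin{equation}\label{decay}
|\hat\sigma(\xi)|=\Big|\int_M^{2M}e^{i(\xi_1x+\xi_2f(x))}\,dx\Big|\le Cw(n)|\xi|^{-1/2}.
\end{equation}
If $|\xi_2|\ge|\xi_1|/2$, this is van der Corput's second derivative bound. Otherwise the first derivative bound gives $|\hat\sigma(\xi)|\le C\min(M,|\xi|^{-1})\le C\sqrt{M/|\xi|}$, which also suffices.

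Put $g(z)=e^{-|z|^2/2}$. For each $s$, the times in \eqref{ct} other than the last give distinct points $z'\in Q$, since the values $m_t$ are distinct. For each of these points, $z'-z_s$ lies within $\sqrt2$ of $(pt,f(pt))$. As $M\ge1$ and $|f'|\le1$, we get $\int g(z'-z_s-\gamma)\,\sigma(d\gamma)\ge e^{-4}$. By Fourier inversion, \eqref{decay} and the Cauchy--Schwarz inequality,
\begin{align}
p\sum_{s=1}^n(\kappa(s)-1)&\le e^4\iiint g(z'-z-\gamma)\,\mu(dz)\,\nu(dz')\,\sigma(d\gamma)\nonumber\\
&\le C\int_{\R^2}g\,|\hat\mu|\,|\hat\nu|\,|\hat\sigma|\,d\xi\le Cw(n)\sqrt{\mathcal I(\mu)\,\mathcal I(\nu)},\label{inc}
\end{align}
where $\mathcal I(\mu)=\int|\xi|^{-1/2}g(\xi)|\hat\mu(\xi)|^2\,d\xi$.

\emph{Step 3: the energies.} For $r\ge1$, the bounds of Step 1 give
\[
\int g(r\xi)|\hat\mu(\xi)|^2\,d\xi=\frac{2\pi}{r^2}\iint g\Big(\frac{z-z'}r\Big)\mu(dz)\,\mu(dz')\le\frac{CM}{r}.
\]
Since $|\xi|^{-1/2}g(\xi)\le C\sum_{l\ge0}2^{l/2}g(2^l\xi)$, it follows that $\mathcal I(\mu)\le CM\sum_l2^{-l/2}\le CM$. The same holds for $\nu$. Inserting these bounds in \eqref{inc} and dividing by $p$ proves the lemma.
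\end{proof}

The level that separates large claims from the others may depend on the origin $s$. The next proof shows that boundedly many levels suffice.

\begin{lem}\label{block}
Assume Condition \ref{c2}. For all large $n=2^j$ and every realization of $(X_i)$, the sum of $\Delta_j(s)$ over any $n$ consecutive integers $s$ is at most $Cn(1+w(n))$.
\end{lem}

\begin{proof}
Fix a power of two $q>6/\eta$, and let $n\ge\max(q,x_0)$. Split both the range of $s$ and the range $[n,2n)$ of $t$ into $q$ intervals of length $n/q$. Fix one interval $\mathcal S$ of the first kind and one interval $\mathcal T$ of the second, with least elements $s_*$ and $t_*$. Put $V_*=(s_*,s_*+t_*]$, and let $u_l$, $1\le l\le q$, be the empirical $l/q$-quantiles of $(X_i)_{i\in V_*}$.

Let $V=(s,s+t]$ with $s\in\mathcal S$ and $t\in\mathcal T$. The uniform distributions on $V$ and $V_*$ are within $2/q$ in total variation. Since $H_V$ is nondecreasing with values in $\{0,1\}$,
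\[
\Big|G_V-\frac1q\sum_{l=1}^qH_V(u_l)\Big|\le\frac3q .
\]
So during an $\eta$-fluctuation with both ends in $\mathcal T$, one of the functions $t\mapsto H_{(s,s+t]}(u_l)$ changes value. Each of them changes at most $2\kappa(s)+1$ times, where $\kappa$ corresponds to $E=\{i:X_i\in D(u_l)\}$. This set does not depend on $s\in\mathcal S$.

Now apply Lemma \ref{cross} to each of the $q^3$ triples $(\mathcal S,\mathcal T,l)$. For each $s$, at most $q$ further fluctuations have their ends in different intervals $\mathcal T$.
\end{proof}

\subsection{The main results}

We can now identify the ranks for which a universal fluctuation bound exists.

\begin{tw}\label{thA}
Assume Condition \ref{c1}, and let $0<\eps<1$.
\begin{description}
\item[(i)] If (L) holds, then $\PP(J_\infty\ge r)\le C\rho^r$ for all $r$ and every strictly stationary sequence.
\item[(ii)] If (L) fails, $F$ satisfies Condition \ref{c3} and $\beta_r\to0$, then some sequence in $\mathcal E(F)$ has $\PP(J_\infty\ge r)\ge\beta_r$ for all large $r$.
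\item[(iii)] Both statements remain true when $J_\infty$ is replaced by $J^{\rm d}$ and (L) by (P).
\end{description}
\end{tw}

\begin{proof}
(i) Let $d=\sup_n(m_{2n}-m_n)$. If $m_{t+1}=m_t$, then $H_{(0,t+1]}\le H_{(0,t]}$, so $G_{t+1}-G_t\le1/(t+1)$. The upward variation of $(G_t)$ on a dyadic block is therefore at most $d+1$. Its total variation there is at most $2d+3$, and $\Delta_j(0)\le(2d+3)/\eta$. The assertion follows from \eqref{split}, \eqref{Btail} and Lemma \ref{sandwich}.

(ii) Fix $r$. Since $m_{2n}-m_n\le n\phi'(n)+1$, the numbers $v_j=2^j\phi'(2^j)$ are unbounded. Let $j\to\infty$ along the indices at which $v_j$ sets a new record. Put $x=2^j$ and $p_0=\phi'(x)$. As $v_j\ge v_{j-1}$, we have $p_0\le\phi'\le2p_0$ on $[x/2,x]$.

Let $h=\lceil(r+1)/p_0\rceil$. Then $hp_0\le r+2$, so $s=\lfloor x/(2h)\rfloor\to\infty$. The interval $[x/2,x]$ contains $s$ consecutive intervals $[n,n+h]$ with integer ends, and on one of them $\phi'$ decreases by at most $p_0/s$. On that interval Lemma \ref{tangent} applies with $\zeta=(r+2)/s\to0$. Also $h/n\to0$ and $m_{n+h}-m_n\ge hp_0-1\ge r$. So for every $r$ there is a stationary sequence with marginal $F$ that has, with probability at least $F(b)/4$, at least $r$ fluctuations before some fixed time.

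Choose $r_1<r_2<\cdots$ with $\beta_r\le F(b)2^{-i-3}$ for $r\ge r_i$. Let $Y^{(i)}$ be the sequence just obtained for $r=r_{i+1}$. Apply Lemma \ref{merge} with $\pi_i=2^{-i}$ and $\delta=1/2$. For $r_i\le r<r_{i+1}$ we get $\PP(J_\infty\ge r)\ge F(b)2^{-i-3}\ge\beta_r$.

(iii) Each dyadic block contains only one power of two. So under (P), inequality \eqref{split} holds for $(G_{2^j})$ with $\Delta_j(0)$ replaced by $0$, and the geometric tail follows as in (i).

Suppose that (P) fails, so that $m_n\to\infty$. Fix $r\ge1$ and put $\Phi=1+\phi$. Then $\Phi(n)/2\le m_n+1\le\Phi(n)$, and $\Phi(x)/x$ is nonincreasing. If $\Phi(2^rn)\le(1-2^{-r-1})2^r\Phi(n)$ held for all large powers of two $n$, iteration would give (P). Hence there are arbitrarily large powers of two $n$ with
\[
\Phi(2^in)\ge(1-2^{-r-1})2^i\Phi(n),\qquad0\le i\le r .
\]
For such an $n$, put $v=m_n+1$. When $v\ge4$, this inequality and $\phi(2^in)\le2^i\phi(n)$ give
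\[
(2^i-1)v\le2^iv-v/2-2\le m_{2^in}<2^iv,\qquad0\le i\le r .
\]

Let $(\chi_t)$ be a uniformly random shift of the sequence with period $3n$ that has $3v$ consecutive ones in each period and zeros elsewhere. For large $n$, with probability at least $1/4$ all ones in $(0,3n]$ lie in $(n,2n]$. Since $2^i\equiv(-1)^i\pmod3$, we then have
\[
S_{2^in}=(2^i-1)v\quad\text{for even }i,\qquad S_{2^in}=(2^i+1)v\quad\text{for odd }i .
\]
On the event $A$ of Lemma \ref{embed}, the values $\Pi_{2^in}$, $0\le i\le r$, therefore alternate between $1-o(1)$ and $o(1)$ as $n\to\infty$. This gives $r$ fluctuations with probability at least $F(b)/4$, and we conclude as in (ii).
\end{proof}

Beyond the logarithmic threshold, the worst case is governed by the curvature of $\phi$.

\begin{tw}\label{thB}
Assume Conditions \ref{c1} and \ref{c2}, and let $0<\eps<1$.
\begin{description}
\item[(i)] Every strictly stationary sequence satisfies $\E J_n\le CW(n)$ for $n\ge x_0$.
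\item[(ii)] Assume Condition \ref{c3}. For every $\delta>0$ there is $c_\delta>0$ such that, for each large $n$, some sequence in $\mathcal E(F)$, depending on $n$, satisfies
\[
\PP\big(J_n\ge c_\delta W(n)\big)\ge F(b)-\delta .
\]
\end{description}
Consequently $\sup\E J_n\asymp W(n)$ as $n\to\infty$, whether the supremum is taken over all strictly stationary sequences or over $\mathcal E(F)$. In the latter case the constants may depend on $F$.
\end{tw}

\begin{proof}
(i) The finitely many blocks not covered by Lemma \ref{block} have $\Delta_j\le C$. So for every $j$ with $2^j\le n$, the average of $\Delta_j(s)+2$ over any $2^j$ consecutive $s$ is at most $CW(n)$.

Let $\theta<1$, so that (P) holds. By stationarity,
\[
\E\big[(\Delta_j(0)+2)R_j\big]=\E\Big[e_j(0)\,2^{-j}\sum_{i=1}^{2^{j+1}}(\Delta_j(-i)+2)\Big]\le CW(n)\,\E e_j(0).
\]
Since $\sum_je_j(0)\le L'$, the bound follows from \eqref{split} and \eqref{Btail}.

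Let $\theta=1$. Lemma \ref{block} and stationarity give $\E\Delta_j(0)\le C(1+w(2^j))$ for large $j$. Now $w$ is regularly varying with index $1/2$, so
\[
\E\,\Fl_\eta(G_t:t\le n)\le\sum_{j:\,2^j\le n}\big(\E\Delta_j(0)+1\big)\le CW(n).
\]

(ii) We may assume $\delta<1$. Put $\zeta=\delta/3$, and let $n'$ maximize $w$ over the integers in $[x_0,n/2]$. By regular variation, $w(n')\ge cW(n)\to\infty$, and hence $n'\to\infty$. Moreover $n'\sqrt{-\phi''(n')}\to\infty$. For $\theta<1$ this expression is asymptotic to $(1-\theta)w(n')$ by \eqref{kar}, and for $\theta=1$ it is regularly varying with index $1/2$. Therefore
\[
h=\Big\lfloor\sqrt{\zeta/|\phi''(n')|}\Big\rfloor=o(n').
\]
For large $n$ we have $n'+h\le n$ and $|\phi''|\le2|\phi''(n')|$ on $[n',n'+h]$. By Taylor's formula, Lemma \ref{tangent} applies to $n'$, $h$ and $\zeta$, and
\[
m_{n'+h}-m_{n'}\ge\phi'(n')h-\zeta-1\ge\sqrt\zeta\,w(n')-3 .
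\]
This gives a stationary sequence with $\PP(J_n\ge c_\delta W(n))\ge F(b)-2\zeta$. Lemma \ref{merge}, applied to this single sequence, makes it ergodic at a further cost of at most $\zeta$.
\end{proof}

\section{Extension to a random number of claims}

Let $N(t)$ be the number of claims registered up to time $t$. Assume that $N$ is a counting process with $N(0)=0$, unit jumps and $N(t)\to\infty$ almost surely. It may depend on the claim sizes in any way. Let $\mathcal J_T$ be the number of $\eps$-fluctuations of the observed proportion $\Pi_{N(t)}$ over the times $t\le T$ with $N(t)\ge1$.

\begin{tw}
Parts (i) and (ii) of Theorem \ref{thA} hold with $\mathcal J_\infty$ in place of $J_\infty$. Suppose in addition that Conditions \ref{c2} and \ref{c3} hold, that $n(T)\to\infty$, and that $N(T)/n(T)$ converges in distribution to a positive finite random variable. Then for every $\delta>0$ there are constants $c',C'>0$ such that, for each large $T$,
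\begin{align*}
\PP\big(\mathcal J_T>C'W(n(T))\big)&\le\delta&&\text{for every strictly stationary sequence,}\\
\PP\big(\mathcal J_T\ge c'W(n(T))\big)&\ge F(b)-\delta&&\text{for some sequence in }\mathcal E(F).
\end{align*}
\end{tw}

\begin{proof}
Since $N$ visits every positive integer, $\mathcal J_T=J_{N(T)}$ and $\mathcal J_\infty=J_\infty$. Choose $\lambda>1$ such that, for large $T$, we have $n(T)/\lambda\le N(T)\le\lambda n(T)$ with probability at least $1-\delta/2$. On this event,
\[
J_{\lfloor n(T)/\lambda\rfloor}\le\mathcal J_T\le J_{\lceil\lambda n(T)\rceil}.
\]
Both estimates now follow from Theorem \ref{thB}, Markov's inequality and $W(2x)\le CW(x)$.
\end{proof}

\section{Examples}

\subsection{Particular ranks}

In the table, $\phi(x)$ is specified for large $x$ and is continued linearly to the origin. The entries follow from Theorems \ref{thA} and \ref{thB}. The last two columns state whether a tail bound tending to zero holds uniformly over all stationary sequences.

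\begin{center}
\begin{tabular}{l|c|c|c}
$\phi(x)$&order of $\sup\E J_n$&$J_\infty$&$J^{\rm d}$\\\hline
constant, or $(\log x)^\alpha$ with $0<\alpha\le1$&bounded&yes&yes\\
$(\log x)^\alpha$ with $\alpha>1$&$(\log n)^{(\alpha-1)/2}$&no&yes\\
$x^\theta$ with $0<\theta<1$&$n^{\theta/2}$&no&yes\\
$x/\log x$&$n^{1/2}$&no&no
\end{tabular}
\end{center}

\subsection{Independent claims}

The growth in the second and third rows is caused by dependence.

\begin{tw}
Assume Conditions \ref{c1} and \ref{c2} with $\theta<1$. Then $\E J_\infty\le C$ for every sequence of independent and identically distributed claims.
\end{tw}

\begin{proof}
Let $F$ be the common distribution function, now arbitrary, and let $F_n$ be the empirical one. Fix an integer $q>4/\eta$, and let $u_l$ be the $l/q$-quantile of $F$. Then
\[
\Big|G_n-\frac1q\sum_{l=1}^{q-1}H_{(0,n]}(u_l)\Big|\le\frac1q+\|F_n-F\|_\infty .
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\PP(\|F_n-F\|_\infty>1/q)\le Ce^{-2n/q^2}$. So the times at which this event occurs account for at most $C$ fluctuations on average. During any other $\eta$-fluctuation, some $H_{(0,n]}(u_l)$ changes value. A change from $0$ to $1$ can occur only at a time $t_k=\min\{t:m_t=k\}$, and only if exactly $k$ claims then lie in $D(u_l)$. It therefore suffices to show that
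\begin{equation}\label{binsum}
\sum_k\PP(S_{t_k}=k)\le C
\end{equation}
for binomial variables $S_t$ with any success probability $\pi\in(0,1]$.

By \eqref{kar}, $w^2\le C\phi$ for large arguments, so $\phi$ is unbounded. Let $\psi$ be its inverse. Again by \eqref{kar}, there are $\gamma>0$ and $y_1\ge1$ such that $\psi(y)/y^{1+2\gamma}$ increases on $[y_1,\infty)$ and $t_k=\lceil\psi(k)\rceil\ge2k$ for $k\ge y_1$. The relative entropy of the Bernoulli law with mean $k/t$ with respect to that with mean $\pi$ is at least $(\sqrt{k/t}-\sqrt\pi)^2$. Put $v(y)=\sqrt{\pi\psi(y)/y}$. Stirling's formula gives, for $k\ge y_1$,
\[
\PP(S_{t_k}=k)\le\frac C{\sqrt k}\,e^{-(\sqrt k-\sqrt{\pi t_k})^2}\le\frac C{\sqrt k}\,e^{-k(1-v(k))^2/2}.
\]
Let $y_0=\inf\{y\ge y_1:v(y)\ge1\}$. Since $v(y)/y^\gamma$ increases, $|1-v(k)|\ge|1-(k/y_0)^\gamma|$. So the terms with $|k-y_0|>y_0/2$ are at most $Ce^{-ck}$, and the others are at most $Cy_0^{-1/2}e^{-c(k-y_0)^2/y_0}$. Summing proves \eqref{binsum}.
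\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bishop, E. (1966). An upcrossing inequality with applications. \emph{Michigan Math. J.} 13, 1--13.
\item Daly, F. (2025). Approximations for the number of maxima and near-maxima in independent data. arXiv:2505.06088.
\item Dembi\'nska, A. and Buraczy\'nska, A. (2019). The long-term behavior of number of near-maximum insurance claims. arXiv:1904.03169.
\item Falconer, K. J. (1985). On the Hausdorff dimensions of distance sets. \emph{Mathematika} 32, 206--212.
\item Hashorva, E. (2003). On the number of near-maximum insurance claim under dependence. \emph{Insurance Math. Econom.} 32, 37--49.
\item Hochman, M. (2009). Upcrossing inequalities for stationary sequences and applications. \emph{Ann. Probab.} 37, 2135--2149.
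\item Ivanov, V. V. (1996). Oscillations of averages in the ergodic theorem. \emph{Dokl. Akad. Nauk} 347, 736--738.
\item Kalikow, S. and Weiss, B. (1999). Fluctuations of ergodic averages. \emph{Illinois J. Math.} 43, 480--488.
\item Krawczak, M. (1985). On upcrossing inequalities for subadditive superstationary processes. \emph{Ergodic Theory Dynam. Systems} 5, 409--416.
\item Li, Y. and Pakes, A. G. (2001). On the number of near-maximum insurance claims. \emph{Insurance Math. Econom.} 28, 309--323.
\item Neri, M. and Powell, T. (2024). On quantitative convergence for stochastic processes: crossings, fluctuations and martingales. arXiv:2406.19979.
\item Pakes, A. G. and Steutel, F. W. (1997). On the number of records near the maximum. \emph{Austral. J. Statist.} 39, 179--192.
\item Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\end{list}

\end{document}
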